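# Collision times of multivariate Bessel processes: exact Hausdorff measure and the thermodynamic limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multivariate Bessel process, or radial Dunkl process, with positive multiplicity function $k$ meets the boundary of its Weyl chamber at a set of times of Hausdorff dimension $\max\{0,\frac12-\min k\}$. Hufnagel and Andraus, who proved this, expected the formula to remain true as the number of particles tends to infinity. We prove it for every locally uniform limit in law of the gaps of processes of type $A$, $B$ or $D$ with fixed positive multiplicities, provided that infinitely many particles never meet at one point. Neither stationarity nor an equation for the limit is assumed. For these limits, and for all finite reduced root systems, we determine the exact Hausdorff measure of the positive collision times with each wall and identify it with a local time. We also show that the collision sets and their Hausdorff measures converge in the limit. As an application, the curves of the Airy$_\beta$ line ensemble touch if and only if $\beta<1$, and then they do so at a set of times of dimension $(1-\beta)/2$.

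## 1. Introduction and main results

Multivariate Bessel processes describe a Brownian motion in a Weyl chamber $W$ that is pushed away from the walls. Given a reduced root system $R\subset\mathbb R^N$ and a multiplicity function $k:R\to(0,\infty)$, the process solves the stochastic differential equation (SDE)
$$
dX(t)=dB(t)+\sum_{\alpha\in R_+}k(\alpha)\frac{\alpha}{\langle\alpha,X(t)\rangle}\,dt. \tag{1.1}
$$
Rank one gives the classical Bessel process of dimension $1+2k$. Type $A$ gives the Dyson model at inverse temperature $\beta=2k$, and type $B$ gives the square roots of the Wishart–Laguerre particles. In these models a visit to the boundary $\partial W$ is a collision.

Collisions occur precisely when some multiplicity is below $1/2$ [CL97, De]. Hufnagel and Andraus measured how often they occur, first in type $A$ [HA1] and then for all reduced root systems [HA2, Theorem 1.1]. They proved that, almost surely,
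$$
\dim X^{-1}(\partial W)=\max\Big\{0,\frac12-\min_{\alpha\in R}k(\alpha)\Big\}. \tag{1.2}
$$
Since the rank does not appear in (1.2), they expected the formula to hold in the thermodynamic limit of the Dyson and Wishart–Laguerre models [HA2, Section 1]. Later work obtained dimension bounds for finite systems with variable coefficients [AHM] and excluded multiple collisions in such systems [AHM, Ma]. A survey is given in [AHMM].

For infinitely many particles, the results known to us concern the occurrence of collisions. Tsai [Ts] constructed non-colliding infinite Dyson dynamics for $\beta\ge1$. Assiotis and Suzuki [AS1, AS2] proved that the diffusion of the Sine$_\beta$ Dirichlet form has collisions exactly when $\beta<1$. They expect a similar dichotomy for the Airy and Bessel ensembles [AS1, Remark 1.6]. For the Airy$_\beta$ line ensemble, Huang and Zhang [HZ] showed that the collision times have Lebesgue measure zero. Non-intersection at $\beta=2$ is due to Corwin and Hammond [CH].

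In this paper we sharpen (1.2) to an identity of measures, and we prove the sharpened statement in the thermodynamic limit. We normalize all roots to length one, which does not affect (1.1). For $\gamma$ in the simple system $\Delta$, define the *gap* and its collision times by
$$
y_\gamma(t):=\langle\gamma,X(t)\rangle,\qquad \mathcal T_\gamma:=\{t>0:y_\gamma(t)=0\}.
$$
The union of the $\mathcal T_\gamma$ is $X^{-1}(\partial W)\setminus\{0\}$. For $0<k<1/2$, let $\mathcal H_k$ be the Hausdorff measure with gauge
$$
\varphi_k(r):=r^{\frac12-k}\big(\log\log\tfrac1r\big)^{\frac12+k}.
$$
Let $c(k)\in(0,\infty)$ be the constant of Proposition 2.1 below, which depends only on the number $k$.

**Theorem 1.1.** *Let $R$ be a reduced root system, let $k$ be positive, and let $X(0)$ have any law on $W$. The following hold almost surely.*

*(i) The sets $\mathcal T_\gamma$ are pairwise disjoint, and $\mathcal T_\gamma=\emptyset$ if $k(\gamma)\ge1/2$.*

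*(ii) If $k(\gamma)<1/2$, then $\mathcal T_\gamma$ is unbounded, and $\mu_\gamma:=\mathcal H_{k(\gamma)}(\mathcal T_\gamma\cap\,\cdot\,)$ satisfies*
$$
\mu_\gamma([s,t])=c(k(\gamma))\lim_{\varepsilon\downarrow0}\frac1{\varepsilon^{1+2k(\gamma)}}\int_s^t\mathbf 1_{\{y_\gamma(u)<\varepsilon\}}\,du<\infty \tag{1.3}
$$
*for all $0<s<t$. This number is positive whenever $(s,t)$ meets $\mathcal T_\gamma$.*

*(iii) $\dim\mathcal T_\gamma=\max\{0,\frac12-k(\gamma)\}$ for each $\gamma$, and $\dim\bigcup_\gamma\mathcal T_\gamma=\max\{0,\frac12-\min_\gamma k(\gamma)\}$.*

The new part of this theorem is the exact measure in (ii). For (i), see [CL07, De, AHM, Ma]. Part (iii) recovers (1.2), since every root is conjugate to a simple root.

We now describe the thermodynamic limit. Let $X^n$ be multivariate Bessel processes with positive multiplicities and arbitrary initial laws, whose root systems $R^n$ are irreducible of type $A$, $B$ or $D$. Let $\Delta_\infty$ be an infinite connected Coxeter diagram with a number $k(\gamma)>0$ at each vertex. We make three assumptions.

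* **(A1)** The simple roots are labelled so that each vertex of $\Delta_\infty$ is, for all large $n$, a simple root of $R^n$ with the same neighbours, edge labels and multiplicity as in $\Delta_\infty$.
* **(A2)** The gaps $y^n=(y^n_\gamma)$ converge in law to a continuous process $y=(y_\gamma)_{\gamma\in\Delta_\infty}$, locally uniformly in $t\geq0$ and jointly in finitely many $\gamma$.
* **(A3)** Almost surely, for every $t>0$, all connected components of $\{\gamma:y_\gamma(t)=0\}$ are finite.

For the Dyson model, $\Delta_\infty$ is $\mathbb Z$ in the bulk and $\mathbb N$ at an edge, and $y^n_i=(X^n_i-X^n_{i+1})/\sqrt2$. Recentring does not change these gaps, and diffusive rescaling preserves (1.1), so both are allowed. Assumption (A3) says that infinitely many particles never occupy one point. It holds whenever the limit takes values in locally finite configurations.

Our main result is the following.

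**Theorem 1.2.** *Under (A1)–(A3), statements (i)–(iii) of Theorem 1.1 hold almost surely for $(y_\gamma)_{\gamma\in\Delta_\infty}$, with the same constants $c(k)$. Moreover,*
$$
\big(y^n,(\mathcal T^n_\gamma,\mu^n_\gamma)_{k(\gamma)<1/2}\big)\longrightarrow\big(y,(\mathcal T_\gamma,\mu_\gamma)_{k(\gamma)<1/2}\big)\quad\text{in law}, \tag{1.4}
$$
*where closed subsets of $(0,\infty)$ carry the Fell topology and measures on $(0,\infty)$ the vague topology.*

We verify the assumptions for processes started at the origin: at the soft edge of the Dyson model, and along subsequences in its bulk and at the Wishart–Laguerre hard edge. The soft edge gives the following statement.

**Corollary 1.3.** *Let $\mathcal A_1\ge\mathcal A_2\ge\cdots$ be the Airy$_\beta$ line ensemble. The following hold almost surely.*

*If $\beta\ge1$, no two curves ever meet.*

*If $0<\beta<1$, every two consecutive curves meet, and at most one pair meets at any time. The set $\{t:\mathcal A_i(t)=\mathcal A_{i+1}(t)\}$ has dimension $(1-\beta)/2$. Its Hausdorff measure with gauge $r^{(1-\beta)/2}(\log\log\frac1r)^{(1+\beta)/2}$ is positive and locally finite.*

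The dimension of a zero set is not continuous under uniform convergence, so Theorem 1.2 cannot be read off from (1.2). Also, the time change in [HA2] is built from a product over all positive roots, which changes with the rank.

We work instead with the squared distance $Q_I$ to the intersection of a fixed set $I$ of walls. Comparing such cluster sizes with squared Bessel processes is an established method; see [FT, HZ]. The roots outside the cluster add a drift $-Q_Ih_I$ with $h_I\ge0$. For a single wall, this sign was observed in [De] and used in [HA2]. The classical transformation that removes a linear drift then represents $Q_I$ by a squared Bessel process with a *convex* clock.

The main step is Lemma 4.1. It bounds $h_I$, uniformly in the rank, in terms of the drift $Q_Jh_J$ of a larger cluster that has not collapsed. The time integral of that drift is controlled because $Q_J$ cannot become negative. The clocks therefore remain bi-Lipschitz in the limit.

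Section 2 collects the definitions and the one-dimensional facts we need. We prove Theorem 1.1 in Section 3 and Theorem 1.2 in Section 4. Section 5 treats the edge and bulk limits.

## 2. Setting, definitions, and properties

### 2.1 Multivariate Bessel process

We refer to [Hu] for root systems. Let $R$ be a reduced root system of unit vectors, with positive subsystem $R_+$, simple system $\Delta$ and reflection group $G$. The function $k$ is positive and $G$-invariant, and
$$
W:=\{x\in\mathbb R^N:\langle\gamma,x\rangle\ge0\text{ for all }\gamma\in\Delta\}.
$$
Two distinct simple roots are neighbours in the Coxeter diagram if they are not orthogonal. Every positive root is a nonnegative combination of simple roots. Its *support*, the set of simple roots with nonzero coefficient, is connected. In types $A$, $B$ and $D$ the nonzero coefficients belong to $\{1,\sqrt2,2\}$.

For every initial value in $W$, equation (1.1) has a unique strong solution in $W$, and $\int_0^t\langle\alpha,X(u)\rangle^{-1}du<\infty$ for all $\alpha\in R_+$ and all $t$ [CL97, De]. In particular, $X(u)$ lies in the interior of $W$ for almost every $u$.

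For nonempty $I\subset\Delta$, let $\pi_I$ be the orthogonal projection onto the span of $I$. Let $R_I$ be the set of roots in this span, and let $G_I$ be the group generated by the reflections in the roots of $I$. Put
$$
Q_I(x):=\|\pi_Ix\|^2,\qquad x^I:=x-\pi_Ix,\qquad \delta_I:=|I|+2\sum_{\alpha\in R_I\cap R_+}k(\alpha).
$$
The function $Q_I$ is a positive definite quadratic form in the gaps $(y_\gamma)_{\gamma\in I}$, given by the inverse Gram matrix of $I$. Both this form and $\delta_I$ are determined by the diagram of $I$ and its multiplicities. We have
$$
Q_{\{\gamma\}}=y_\gamma^2,\qquad\delta_{\{\gamma\}}=1+2k(\gamma),\qquad \delta_I>2\ \text{ if }|I|\ge2. \tag{2.1}
$$

The group $G_I$ permutes $R_+\setminus R_I$, and $x^I$ is the average of the $G_I$-orbit of $x$. Hence
$$
\langle\alpha,x^I\rangle=\frac1{|G_I|}\sum_{\rho\in G_I}\langle\rho\alpha,x\rangle. \tag{2.2}
$$
If $I$ is connected, $G_I$ acts irreducibly on the span of $I$.

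### 2.2 Hausdorff measure: definition and properties

For $E\subset\mathbb R$,
$$
\mathcal H_k(E):=\lim_{\varepsilon\downarrow0}\inf\Big\{\sum_i\varphi_k(\operatorname{diam}E_i):E\subset\bigcup_iE_i,\ \operatorname{diam}E_i<\varepsilon\Big\}.
$$
A set of positive, $\sigma$-finite $\mathcal H_k$-measure has dimension $\frac12-k$. Since $\varphi_k(Lr)/\varphi_k(r)\to L^{1/2-k}$ as $r\downarrow0$, every $L$-Lipschitz map $f$ satisfies
$$
\mathcal H_k(f(E))\le L^{\frac12-k}\,\mathcal H_k(E). \tag{2.3}
$$

A squared Bessel process of dimension $\delta$, written BESQ$(\delta)$, solves $dZ=2\sqrt Z\,dB+\delta\,dt$. We use the following classical facts.

**Proposition 2.1.** *Let $Z$ be a BESQ$(\delta)$ with any initial law. The following hold almost surely.*

*(a) If $\delta\ge2$, then $Z(u)>0$ for all $u>0$.*

*(b) If $\delta=1+2k$ with $0<k<1/2$, the local time*
$$
\ell(u):=\lim_{\varepsilon\downarrow0}\varepsilon^{-\delta}\int_0^u\mathbf 1_{\{Z(r)<\varepsilon^2\}}\,dr
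$$
*exists for all $u$ and is continuous. The support of $d\ell$ is $Z^{-1}(0)$. There is a deterministic $c(k)\in(0,\infty)$ such that $\mathcal H_k(Z^{-1}(0)\cap[0,u])=c(k)\ell(u)$ for all $u$.*

For (a) and the local time, see [RY, Chapter XI]. After the first zero, the inverse of $\ell$ is a stable subordinator of index $\frac12-k$ [MO]. The last assertion is then the theorem of Taylor and Wendel [TW]. We call a continuous path *$\delta$-typical* if it has the properties in Proposition 2.1.

**Definition 2.2.** A continuous function $Q$ has a *Bessel representation of dimension $\delta$* on $[s,t]$ if there are a $\delta$-typical path $Z$ and a nondecreasing function $v:[s,t]\to[1,\infty)$ such that
$$
v(u)Q(u)=Z(A(u)),\qquad A(u):=\int_s^uv(r)\,dr,\qquad s\le u\le t. \tag{2.4}
$$

We allow $v$ to jump, since it will arise as a limit of monotone functions. The next lemma shows that Hausdorff measure and local time change by the same factor under (2.4).

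**Lemma 2.3.** *Suppose that (2.4) holds with $\delta=1+2k$, where $0<k<1/2$, and put $a:=\frac12-k$. For every compact interval $K\subset[s,t]$,*
$$
\frac1{c(k)}\mathcal H_k\big(Q^{-1}(0)\cap K\big)=\int_Kv^{-a}\,d(\ell\circ A)=\lim_{\varepsilon\downarrow0}\varepsilon^{-\delta}\int_K\mathbf 1_{\{Q(u)<\varepsilon^2\}}\,du. \tag{2.5}
$$

*Proof.* Divide $K$ into finitely many intervals $K_i$. Let $m_i\le M_i$ be the values of $v$ at the endpoints of $K_i$, and let $\ell_i$ be the increment of $\ell\circ A$ over $K_i$.

The map $A$ sends the zeros of $Q$ in $K_i$ onto the zeros of $Z$ in $A(K_i)$. It is $M_i$-Lipschitz on $K_i$, and its inverse is $m_i^{-1}$-Lipschitz. By (2.3),
$$
M_i^{-a}\ell_i\le c(k)^{-1}\mathcal H_k\big(Q^{-1}(0)\cap K_i\big)\le m_i^{-a}\ell_i.
$$
The middle term of (2.5), taken over $K_i$, obeys the same bounds. For the last term, the substitution $r=A(u)$ gives
$$
\frac1{M_i}\int_{A(K_i)}\mathbf 1_{\{Z<m_i\varepsilon^2\}}\,dr\le\int_{K_i}\mathbf 1_{\{Q<\varepsilon^2\}}\,du\le\frac1{m_i}\int_{A(K_i)}\mathbf 1_{\{Z<M_i\varepsilon^2\}}\,dr.
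$$
After division by $\varepsilon^\delta$, the outer terms tend to $M_i^{-1}m_i^{\delta/2}\ell_i$ and $m_i^{-1}M_i^{\delta/2}\ell_i$.

Since $\delta/2-1=-a$, the four coefficients of $\ell_i$ above differ by at most $C(M_i-m_i)$, with $C$ depending only on $v(t)$. Finally, $\sum_i(M_i-m_i)\ell_i\le v(t)\max_i\ell_i$. This tends to zero with the mesh of the partition, because $\ell\circ A$ is continuous. ∎

## 3. Finite-rank case

In this section $X$ is a multivariate Bessel process for an arbitrary reduced root system. We first compute the SDE of $Q_I(X)$. For $x$ in the interior of $W$, define
$$
h_I(x):=\frac2{Q_I(x)}\sum_{\alpha\in R_+\setminus R_I}k(\alpha)\frac{\langle\alpha,\pi_Ix\rangle^2}{\langle\alpha,x\rangle\langle\alpha,x^I\rangle}, \tag{3.1}
$$
and put $h_I:=0$ on $\partial W$. The denominators are positive by (2.2), so $h_I\ge0$. We write $Q_I(u)$ and $h_I(u)$ for the values at $X(u)$.

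**Lemma 3.1.** *The process $Q_Ih_I$ is locally integrable in time, and*
$$
dQ_I(u)=2\langle\pi_IX(u),dB(u)\rangle+\big(\delta_I-Q_I(u)h_I(u)\big)\,du. \tag{3.2}
$$
*The martingale term has quadratic variation $4\int Q_I\,du$.*

*Proof.* By Itô's formula, the drift at an interior point $x$ is
$$
|I|+2\sum_{\alpha\in R_+}k(\alpha)\frac{\langle\alpha,\pi_Ix\rangle}{\langle\alpha,x\rangle}
=\delta_I+2\sum_{\alpha\in R_+\setminus R_I}k(\alpha)\frac{\langle\alpha,\pi_Ix\rangle}{\langle\alpha,x\rangle}.
$$
It is locally integrable along the path. The vector $\sum_{\alpha\in R_+\setminus R_I}k(\alpha)\alpha/\langle\alpha,x^I\rangle$ is fixed by $G_I$, so it is orthogonal to $\pi_Ix$. In the last sum we may therefore replace $1/\langle\alpha,x\rangle$ by
$$
\frac1{\langle\alpha,x\rangle}-\frac1{\langle\alpha,x^I\rangle}=-\frac{\langle\alpha,\pi_Ix\rangle}{\langle\alpha,x\rangle\langle\alpha,x^I\rangle}.
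$$
This gives (3.2). ∎

Next, we remove the term $Q_Ih_I$ by a change of scale and time.

**Lemma 3.2.** *Let $0\le s<t$, and let $\tau$ be a stopping time with values in $[s,t]$ such that $\int_s^\tau h_I\,du<\infty$ almost surely. Put*
$$
v(u):=\exp\Big(\int_s^{u\wedge\tau}h_I(r)\,dr\Big),\qquad A(u):=\int_s^uv(r)\,dr.
$$
*On an extension of the probability space there is a BESQ$(\delta_I)$ process $Z$ with $v(u)Q_I(u)=Z(A(u))$ for $s\le u\le\tau$.*

*Proof.* On $[s,\tau]$, equation (3.2) gives
$$
d(vQ_I)=2v\langle\pi_IX,dB\rangle+\delta_I\,dA.
$$
The martingale term has quadratic variation $4v^2Q_I\,du=4(vQ_I)\,dA$. Thus $(vQ_I)\circ A^{-1}$ solves the martingale problem of BESQ$(\delta_I)$ up to $A(\tau)$, which is a stopping time of the time-changed filtration. Continue it after $A(\tau)$ by solving the squared Bessel SDE with an independent Brownian motion. By uniqueness in law, the resulting process is a BESQ$(\delta_I)$. ∎

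A first consequence is a hitting estimate that does not involve the rank. For $k<1/2$, let $\zeta$ be the first zero of a BESQ$(1+2k)$ started at $1$. It is finite and has a density. Hence, for $u>0$, the function $\theta_k(r,u):=\mathbb P(r^2\zeta>u)$ is continuous in $r\ge0$, and it tends to zero as $u\to\infty$.

**Lemma 3.3.** *If $k(\gamma)<1/2$ and $0\le s<t$, then*
$$
\mathbb P\Big(\min_{[s,t]}y_\gamma>0\Big)\le\mathbb E\,\theta_{k(\gamma)}\big(y_\gamma(s),t-s\big). \tag{3.3}
$$

*Proof.* Take $I=\{\gamma\}$ and $\tau:=t\wedge\inf\{u\ge s:y_\gamma(u)\le\varepsilon\}$. Then $\int_s^\tau h_I\,du\le\varepsilon^{-2}\int_s^tQ_Ih_I\,du<\infty$, so Lemma 3.2 applies. If $\min_{[s,t]}y_\gamma>\varepsilon$, the process $Z$ has no zero in $[0,A(t)]\supset[0,t-s]$. Since $Z(0)=y_\gamma(s)^2$, scaling bounds the probability of this event by the right side of (3.3). Now let $\varepsilon\downarrow0$. ∎

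The remaining argument is deterministic, and we state it so that it also applies in infinite rank. Consider the following property of a family of continuous gaps.

**(L)** Whenever $u>0$ and $y_\gamma(u)=y_{\gamma'}(u)=0$, with $\gamma=\gamma'$ allowed, there are a finite set $I\ni\gamma,\gamma'$ and times $s<u<t$ such that $Q_I(u)=0$ and $Q_I$ has a Bessel representation of dimension $\delta_I$ on $[s,t]$.

**Lemma 3.4.** *Suppose that (L) holds and that $\mathcal T_\gamma$ is unbounded whenever $k(\gamma)<1/2$. Then statements (i)–(iii) of Theorem 1.1 hold.*

*Proof.* In (L) we have $Z(A(u))=0$ and $A(u)>0$, which forces $\delta_I<2$. By (2.1), $I=\{\gamma\}=\{\gamma'\}$ and $k(\gamma)<1/2$. This proves (i).

It also shows that $y_\gamma^2$ has a Bessel representation of dimension $1+2k(\gamma)$ around each point of $\mathcal T_\gamma$. A compact interval in $(0,\infty)$ can thus be divided into finitely many compact intervals, each of which either misses $\mathcal T_\gamma$ or lies in an interval with such a representation. On intervals of the first kind, both sides of (1.3) vanish. On those of the second kind, (1.3) follows from Lemma 2.3. Adding up proves (1.3).

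Since $d\ell$ has support $Z^{-1}(0)$, the middle term of (2.5) is positive whenever the interior of $K$ contains a zero. This completes (ii).

Thus $\mathcal T_\gamma$ has positive, $\sigma$-finite $\mathcal H_{k(\gamma)}$-measure when $k(\gamma)<1/2$. Part (iii) follows from this and the countable stability of dimension. ∎

*Proof of Theorem 1.1.* Fix a nonempty $I\subset\Delta$ and rationals $\eta>0$ and $0<s<t$. Let
$$
V:=\{x\in W:\|x\|<1/\eta,\ \langle\gamma,x\rangle>\eta\text{ for all }\gamma\in\Delta\setminus I\}.
$$
The support of any $\alpha\in R_+\setminus R_I$ meets $\Delta\setminus I$. So $\langle\alpha,x\rangle$ is bounded away from zero on $V$, and by (2.2) the same is true of $\langle\alpha,x^I\rangle$. As $\langle\alpha,\pi_Ix\rangle^2\le Q_I(x)$, the function $h_I$ is bounded on $V$.

Apply Lemma 3.2 with $\tau:=t\wedge\inf\{u\ge s:X(u)\notin V\}$. Almost surely, if $X([s,t])\subset V$, then $Q_I$ has a Bessel representation of dimension $\delta_I$ on $[s,t]$. This holds simultaneously for the countably many choices of $(I,\eta,s,t)$.

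At a collision time $u>0$, take $I:=\{\gamma:y_\gamma(u)=0\}$. By continuity, $X([s,t])\subset V$ for suitable rationals $\eta$ and $s<u<t$. Hence (L) holds. Letting $t\to\infty$ in (3.3) for each integer $s$ shows that $\mathcal T_\gamma$ is unbounded when $k(\gamma)<1/2$. Lemma 3.4 finishes the proof. ∎

**Remark 3.5.** Let $k_*:=\min k<1/2$. We have $\operatorname{dist}(X,\partial W)=\min_\gamma y_\gamma$. By (i), the sets $\{u\in[s,t]:y_\gamma(u)<\varepsilon\}$ are disjoint for small $\varepsilon$. Summing (1.3) therefore gives, for $0<s<t$,
$$
\mathcal H_{k_*}\big(X^{-1}(\partial W)\cap[s,t]\big)=c(k_*)\lim_{\varepsilon\downarrow0}\varepsilon^{-1-2k_*}\int_s^t\mathbf 1_{\{\operatorname{dist}(X(u),\partial W)<\varepsilon\}}\,du.
$$
Walls with $k(\gamma)>k_*$ contribute nothing to either side.

## 4. Infinite-rank case

The bound on $h_I$ used above depends on the rank, since (3.1) involves all the distant particles. We replace it by a comparison between two clusters. Write $\partial I$ for the set of vertices outside $I$ that have a neighbour in $I$.

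**Lemma 4.1.** *Let $R$ be of type $A$, $B$ or $D$. Let $I\subset\Delta$ satisfy $\partial I\ne\emptyset$, let $J\subset\Delta$ be a connected set containing $I\cup\partial I$, and let $0<\eta\le1$. Suppose that $x$ lies in the interior of $W$ and*
$$
\langle\gamma,x\rangle\ge\eta\ \text{ for all }\gamma\in\partial I,\qquad Q_J(x)\le\eta^{-2}.
$$
*Then*
$$
h_I(x)\le C\big(1+Q_J(x)h_J(x)\big), \tag{4.1}
$$
*where $C$ depends only on $\eta$ and $\delta_J$.*

*Proof.* We compare both sides with the sums
$$
S_I(x):=\sum_{\alpha\in R_+\setminus R_I}k(\alpha)\frac{\|\pi_I\alpha\|^2}{(1+\langle\alpha,x\rangle)^2}
$$
and $S_J(x)$, defined in the same way. Since $\|\pi_I\alpha\|\le\|\pi_J\alpha\|\le1$, separating the roots in $R_J$ gives
$$
S_I\le\tfrac12\delta_J+S_J. \tag{4.2}
$$

*Upper bound for $h_I$.* Let $\alpha\in R_+\setminus R_I$ with $\pi_I\alpha\ne0$. Then $\alpha$ is not orthogonal to all of $I$, so its support meets $I\cup\partial I$. The support is connected and is not contained in $I$, so it meets $\partial I$. The nonzero coefficients of $\alpha$ are at least one, and therefore $p:=\langle\alpha,x\rangle\ge\eta$.

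The same argument applies to $\rho\alpha$ for every $\rho\in G_I$. By (2.2), $p':=\langle\alpha,x^I\rangle\ge\eta$. Also $p\le p'+1/\eta$, because $Q_I\le Q_J\le\eta^{-2}$. Consequently,
$$
1+p\le2p/\eta,\qquad 1+p\le3p'/\eta^2.
$$
Inserting these bounds and $\langle\alpha,\pi_Ix\rangle^2\le\|\pi_I\alpha\|^2Q_I(x)$ into (3.1), we obtain
$$
h_I\le12\,\eta^{-3}S_I. \tag{4.3}
$$

*Lower bound for $h_J$.* Split $R_+\setminus R_J$ into $G_J$-orbits, and fix one orbit $\mathcal O$. Both $k(\alpha)$ and $b:=\langle\alpha,x^J\rangle>0$ are constant on $\mathcal O$, and $|\langle\alpha,x\rangle-b|\le1/\eta$. Hence, for all $\alpha\in\mathcal O$,
$$
\langle\alpha,x\rangle\langle\alpha,x^J\rangle\le(b+1/\eta)^2\le4\eta^{-2}\big(1+\langle\alpha,x\rangle\big)^2. \tag{4.4}
$$
The quadratic form $z\mapsto\sum_{\alpha\in\mathcal O}\langle\alpha,z\rangle^2$ on the span of $J$ is $G_J$-invariant. By irreducibility it is a multiple of $\|z\|^2$. Taking the trace identifies the multiple:
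$$
\sum_{\alpha\in\mathcal O}\langle\alpha,\pi_Jx\rangle^2=\frac{Q_J(x)}{|J|}\sum_{\alpha\in\mathcal O}\|\pi_J\alpha\|^2. \tag{4.5}
$$
In the contribution of $\mathcal O$ to $h_J$, use the first inequality of (4.4), then (4.5), and then the second inequality of (4.4). Summing over the orbits yields
$$
h_J\ge\frac{\eta^2}{2|J|}\,S_J. \tag{4.6}
$$

Finally, $|J|\le\delta_J$, and $Q_J(x)\ge\langle\gamma,x\rangle^2\ge\eta^2$ for any $\gamma\in\partial I$. So (4.2), (4.3) and (4.6) imply (4.1). ∎

From now on we assume (A1)–(A3). By (A1), each vertex of $\Delta_\infty$ has at most three neighbours. For every finite nonempty $I\subset\Delta_\infty$, the set $\partial I$ is thus finite. It is nonempty because $\Delta_\infty$ is infinite and connected. Fix a finite connected set $J=J(I)$ containing $I\cup\partial I$. For large $n$, the set $\partial I$, the forms $Q_I,Q_J$ and the numbers $\delta_I,\delta_J$ are the same in $R^n$ as in $\Delta_\infty$.

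A *window* is a quadruple $(I,\eta,s,t)$, with $I$ as above and rationals $0<\eta\le1$ and $0<s<t$. To a window we attach
$$
V:=\{y:\ y_\gamma>\eta\text{ for all }\gamma\in\partial I,\ Q_J(y)<\eta^{-2}\},\qquad \tau^n:=t\wedge\inf\{u\ge s:y^n(u)\notin V\}.
$$
The set $V$ is open and depends on finitely many coordinates. A superscript $n$ indicates a quantity belonging to $X^n$.

**Lemma 4.2.** *For every window,*
$$
\limsup_{n\to\infty}\mathbb E\int_s^{\tau^n}h^n_I(u)\,du<\infty.
$$

*Proof.* Apply (3.2) to $J$ between $s$ and $\tau^n$. On $\{\tau^n>s\}$ we have $0\le Q^n_J\le\eta^{-2}$ throughout $[s,\tau^n]$. The martingale term thus has bounded quadratic variation and mean zero, and
$$
\mathbb E\int_s^{\tau^n}Q_J^nh_J^n\,du=\mathbb E\big[Q^n_J(s)-Q^n_J(\tau^n)+\delta_J(\tau^n-s)\big]\le\eta^{-2}+\delta_J(t-s).
$$
The claim follows from Lemma 4.1. ∎

*Proof of Theorem 1.2.*

*Step 1: tightness.* For each window and all large $n$, apply Lemma 3.2 to $X^n$, $I$ and $\tau^n$. This gives $v^n$, $A^n$ and a BESQ$(\delta_I)$ process $Z^n$. When $\delta_I<2$, let $\ell^n$ be the local time of $Z^n$. There are countably many windows, so for each $n$ we can define these objects on one probability space.

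By Lemma 4.2, the variables $v^n(t)$ are tight. The functions $A^n$ are convex on $[s,t]$, vanish at $s$, and have slopes in $[1,v^n(t)]$. They are therefore tight in $C([s,t])$.

The initial values $Z^n(0)=Q^n_I(s)$ converge in law by (A2). So $Z^n$ converges in law to a BESQ$(\delta_I)$. When $\delta_I<2$, the convergence holds jointly with the local time. To see this, realize the process from $q$ as $qZ'(\cdot/q)$ up to time $q\zeta$, where $Z'$ starts at $1$ and first vanishes at $\zeta$. After time $q\zeta$, follow one fixed independent process started at $0$. In this coupling both the path and its local time depend continuously on $q\ge0$.

Take any subsequence. By Prokhorov's and Skorokhod's theorems, we may pass to a further subsequence and assume that, almost surely and for all windows at once,
$$
y^n\to y,\qquad Z^n\to Z,\qquad \ell^n\to\ell,\qquad A^n\to A,\qquad v^n(t)\to\bar v<\infty.
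$$
Each of the functions converges locally uniformly. Each $Z$ has the law of a BESQ$(\delta_I)$, so it is $\delta_I$-typical, and $\ell$ is its local time.

*Step 2: representation of the limit.* The function $A$ is convex with slopes in $[1,\bar v]$. Let $v$ be its right derivative on $[s,t)$ and its left derivative at $t$. Then $v$ is nondecreasing, and $A(u)=\int_s^uv$. By convexity, $v^n(u)\to v(u)$ at every continuity point $u\in(s,t)$ of $v$.

Call the window *active* if $y(u)\in V$ for all $u\in[s,t]$. In that case $\tau^n=t$ for large $n$, so that
$$
v^nQ_I^n=Z^n\circ A^n\quad\text{on }[s,t]. \tag{4.7}
$$
Letting $n\to\infty$ gives $vQ_I=Z\circ A$ at the continuity points of $v$ in $(s,t)$. By one-sided continuity, the identity holds on all of $[s,t]$. Thus $Q_I(y)$ has a Bessel representation of dimension $\delta_I$ on every active window.

*Step 3: statements (i)–(iii).* Suppose that $u>0$ and $y_\gamma(u)=y_{\gamma'}(u)=0$. Among the components of the set of vertices whose gaps vanish at $u$, take those containing $\gamma$ or $\gamma'$, and let $I$ be their union. It is finite by (A3). We have $Q_I(u)=0$, and all gaps in $\partial I$ are positive at time $u$. By continuity, there is an active window $(I,\eta,s,t)$ with $s<u<t$. Hence $y$ has property (L).

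The event on the left of (3.3) is open for uniform convergence, and $\theta_k(\cdot,t-s)$ is bounded and continuous. By the portmanteau theorem, (3.3) passes from $y^n$ to $y$. So $\mathcal T_\gamma$ is almost surely unbounded when $k(\gamma)<1/2$.

Lemma 3.4 now gives (i)–(iii). These are properties of the path $y$ alone, so they hold almost surely under its law.

*Step 4: convergence.* Let $k=k(\gamma)<1/2$ and $a=\frac12-k$. Take an active window with $I=\{\gamma\}$ and a compact interval $K\subset[s,t]$. By (4.7) and Lemma 2.3, for large $n$,
$$
\mu_\gamma^n(K)=c(k)\int_K(v^n)^{-a}\,d(\ell^n\circ A^n),\qquad \mu_\gamma(K)=c(k)\int_Kv^{-a}\,d(\ell\circ A).
$$
The integrands are monotone with values in $[0,1]$. Each integral therefore differs from any Riemann–Stieltjes sum by at most the largest increment of its integrator over the partition.

Fix a partition, and choose the tags among the continuity points of $v$ in $(s,t)$. The sums then converge as $n\to\infty$, because $\ell^n\circ A^n\to\ell\circ A$ uniformly. Since $\ell\circ A$ is continuous, refining the partition gives $\mu^n_\gamma(K)\to\mu_\gamma(K)$.

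If a compact interval $K\subset(0,\infty)$ misses $\mathcal T_\gamma$, it also misses $\mathcal T^n_\gamma$ for large $n$. By Step 3 and (i), every point of $\mathcal T_\gamma$ is interior to an active window with $I=\{\gamma\}$. Dividing intervals as in Lemma 3.4, we obtain $\mu^n_\gamma(K)\to\mu_\gamma(K)$ for every compact interval $K\subset(0,\infty)$. This implies vague convergence.

Every compact subset of $(0,\infty)$ that misses $\mathcal T_\gamma$ eventually misses $\mathcal T^n_\gamma$. Every open set that meets $\mathcal T_\gamma$ has positive $\mu_\gamma$-measure, so it eventually meets $\mathcal T^n_\gamma$. Hence $\mathcal T^n_\gamma\to\mathcal T_\gamma$ in the Fell topology.

The sets $\mathcal T_\gamma$ are measurable functions of $y$, and by (1.3) so are the measures $\mu_\gamma$. The limiting joint law therefore does not depend on the subsequence, which proves (1.4). ∎

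## 5. Edge and bulk limits

For processes started at the origin, (A2) and (A3) reduce to a condition at one time. The proof uses the forward–backward martingale decomposition of Lyons and Zheng [LZ].

A *ray* is a sequence $\gamma_1,\gamma_2,\dots$ of distinct vertices of $\Delta_\infty$ in which consecutive vertices are joined by a simple edge. By (A1), $\Delta_\infty$ is a tree with at most one branch point and at most one multiple edge. So there are countably many rays, and every infinite connected subset contains one.

**Lemma 5.1.** *Let $\xi^n$ be multivariate Bessel processes started at the origin, with root systems satisfying (A1). Let $T_n\to\infty$ and $X^n(t):=\xi^n(T_n+t)$. Suppose that $y^n(0)$ converges in law to a family $y(0)$ whose sum along every ray is almost surely infinite. Then $(y^n)$ is tight, and every limit point satisfies (A3).*

*Proof.* Put $U^n(u):=e^{-u/(2T_n)}\xi^n(T_ne^{u/T_n})$. This process is stationary by Brownian scaling. It is reversible by the time-inversion property [GY], according to which $t\mapsto t\,\xi^n(1/t)$ has the law of $\xi^n$. It solves (1.1) with the additional drift $-U^n/(2T_n)$.

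Fix $S>0$ and a root $\alpha$, and put $D:=\langle\alpha,U^n\rangle$. Then
$$
D(u)-D(0)=M(u)+\int_0^ub(U^n(r))\,dr
$$
for a function $b$ and a standard Brownian motion $M$. The reversed process $U^n(S-\cdot)$ satisfies the same identity with another standard Brownian motion $\bar M$. The drifts cancel when we combine the two identities:
$$
2\big(D(u)-D(0)\big)=M(u)+\bar M(S-u)-\bar M(S),\qquad0\le u\le S.
$$
Hence the processes $D-D(0)$ are tight, and
$$
\mathbb E\sup_{u\le S}|D(u)-D(0)|\le C\sqrt S \tag{5.1}
$$
with an absolute constant $C$. In particular, the gaps of $U^n$ are tight. Since
$$
X^n(t)=\sqrt{1+t/T_n}\;U^n\big(T_n\log(1+t/T_n)\big),
$$
the gaps of $X^n$ are tight too, with the same limit points.

Let $y$ be a limit point and let $\gamma_1,\gamma_2,\dots$ be a ray. The sum $\gamma_1+\dots+\gamma_j$ is a root of $R^n$ for large $n$. So (5.1) holds for $D_j:=y_{\gamma_1}+\dots+y_{\gamma_j}$, and for every $L>0$,
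$$
\mathbb P\Big(\min_{[0,S]}D_j=0\Big)\le\mathbb P\big(D_j(0)\le L\big)+C\sqrt S/L.
$$
Let $j\to\infty$ and then $L\to\infty$. Almost surely, the gaps along the ray never vanish all at once. This proves (A3). ∎

### 5.1 Soft edge

*Proof of Corollary 1.3.* Let $\xi^N_1\ge\dots\ge\xi^N_N$ be the Dyson model with $k=\beta/2$, started at the origin. Gorin, Xu and Zhang [GXZ, Theorems 1.4 and 1.6] prove that, for every $\beta>0$,
$$
2N^{2/3}\bigg(\frac{\xi_i^N\big((N+\tau N^{2/3})/k\big)}{2\sqrt{N(N+\tau N^{2/3})}}-1\bigg)\longrightarrow\mathcal A_i(\tau)
$$
in law, locally uniformly in $\tau$ and jointly in finitely many $i$. The limit is stationary and continuous, and its curves are finite by [HZ]. At a fixed time it is the edge limit of the Gaussian $\beta$-ensemble, so $\mathcal A_i(0)\to-\infty$ almost surely [RRV].

Take $T_N:=N^{1/3}/k$. By Brownian scaling, the gaps of $\xi^N(T_N+\cdot)$ converge to
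$$
y_i(t)=\big(\mathcal A_i(kt)-\mathcal A_{i+1}(kt)\big)/\sqrt2.
$$
Thus (A1) and (A2) hold with $\Delta_\infty=\mathbb N$, and Lemma 5.1 gives (A3). Theorem 1.2 proves the corollary for positive times. Stationarity extends it to all times. ∎

### 5.2 Hard edge

Consider type $B_N$, with multiplicity $k_1>0$ on the roots $e_i$ and $k_2>0$ on the roots $(e_i\pm e_j)/\sqrt2$. Take $T_N=N$, and label the particles starting from the one nearest to zero. The variables $\lambda_i=\xi^N_i(N)^2/(2k_2N)$ have the Laguerre density proportional to
$$
\prod_{i<j}|\lambda_i-\lambda_j|^{2k_2}\prod_i\lambda_i^{k_1-1/2}e^{-k_2\lambda_i}.
$$
Ramírez and Rider [RR, Theorem 1] show that $N\lambda_1,N\lambda_2,\dots$ converge in finite-dimensional law to the eigenvalues of a random operator, which tend to infinity.

Lemma 5.1 therefore shows that hard-edge limits exist along subsequences, and Theorem 1.2 applies to all of them. In each such limit, the visits of the first particle to zero have dimension $\max\{0,\frac12-k_1\}$. The collisions between particles have dimension $\max\{0,\frac12-k_2\}$.

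### 5.3 Bulk

Take the Dyson model with $k>0$ and $T_N=N$. We choose a deterministic label in the bulk around which the hypothesis of Lemma 5.1 holds. The vector $x=\xi^N(N)$ has density proportional to $e^{-2\Phi}$ on $W$, where
$$
\Phi(x):=\frac{\|x\|^2}{4N}-k\sum_{i<j}\log(x_i-x_j).
$$
By Stieltjes' theorem, the minimizer $z$ of $\Phi$ is $\sqrt{2kN}$ times the vector of zeros of the Hermite polynomial $H_N$. Sturm comparison for $f''(r)+(2N+1-r^2)f(r)=0$ shows that these zeros are at least $\pi/\sqrt{2N+1}$ apart. It also shows that every interval of length $\pi/\sqrt N$ in $[-\sqrt N,\sqrt N]$ contains one [Sz, Chapter VI]. In particular, for large $N$ at least $N/4$ zeros lie in $[-\sqrt N/2,\sqrt N/2]$. Call their labels *central*.

The density vanishes on $\partial W$, so integration by parts gives $\mathbb E\langle x-z,\nabla\Phi(x)\rangle=N/2$. Put $r_{ij}:=(x_i-x_j)/(z_i-z_j)$. Since $\nabla\Phi(z)=0$,
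$$
\langle x-z,\nabla\Phi(x)\rangle=\frac{\|x-z\|^2}{2N}+k\sum_{i<j}\big(r_{ij}+r_{ij}^{-1}-2\big).
$$
All terms are nonnegative. Some central label $i=i_N$ therefore satisfies
$$
\sum_{j\ne i}\mathbb E\big(r_{ij}+r_{ij}^{-1}-2\big)\le4/k.
$$
Together with the spacing bounds, this gives, for each fixed $j\ne0$ and all large $N$,
$$
\mathbb E|x_{i+j}-x_i|\le C|j|,\qquad\mathbb E|x_{i+j}-x_i|^{-1}\le C/|j|,
$$
where $C$ depends only on $k$.

Relabel $i_N$ as $0$, so that (A1) holds with $\Delta_\infty=\mathbb Z$. The first estimate makes $y^N(0)$ tight. The second shows that, in every limit point, the sum of the gaps diverges in both directions. By Lemma 5.1, bulk limits around these labels exist along subsequences, and all of them satisfy (A3). By Theorem 1.2, their collision times have dimension $\max\{0,\frac12-k\}$, and for $k<1/2$ the exact Hausdorff measure for each pair is given by (1.3).
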